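# The Price of an Approximation Oracle in Smoothed Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learners achieve $\sqrt T$ regret with an approximation oracle when the problem is linear and finite-dimensional. They also achieve it with an exact oracle when the problem is nonlinear and the adversary is smoothed. We show that these two guarantees cannot be combined by a reduction that relies only on the approximation ratio $\alpha$. For every fixed $\alpha\ne1$, any such reduction with polynomially many calls has $\alpha$-regret $\widetilde\Omega((d/\sigma)^{1/4}T^{3/4})$. Here $\sigma$ is the smoothness and $d$ is the pseudo-dimension, assumed at least polylogarithmic in $T$. For correlation payoffs, we match this bound in $d$, $\sigma$ and $T$, up to logarithmic factors. For arbitrary bounded losses, we give a proper learner that preserves the ratio exactly, makes $O(T)$ oracle calls and needs no knowledge of the base measure. Its regret exponent is $(1+\sqrt{13})/6<0.768$.

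## 1 Introduction

In online learning, a learner repeatedly selects a hypothesis, observes an instance and suffers a loss. Its *regret* compares its total loss over $T$ rounds with that of the best fixed hypothesis. When the class is too large to enumerate, it is accessed through an *oracle* that solves the offline problem on weighted data.

Against worst-case adversaries, even an exact oracle does not give efficient learning (Hazan and Koren, 2016). The situation improves for *smoothed* adversaries, whose distributions have density at most $1/\sigma$ with respect to a base measure (Rakhlin et al., 2011; Haghtalab et al., 2021). For prediction with convex Lipschitz losses, an exact oracle then gives regret $\widetilde O(\sqrt{dT/\sigma})$ (Haghtalab et al., 2022; see also Block et al., 2022).

Many offline problems, however, can only be solved efficiently within a factor $\alpha$. The benchmark then becomes $\alpha$ times the optimum. Kakade et al. (2009) showed that every approximation oracle for a linear problem yields $O(\sqrt T)$ $\alpha$-regret, and left the extension to nonlinear problems open. Garber (2017) and Hazan et al. (2018) reduced the number of calls in the linear case. These reductions use nothing about the oracle beyond its ratio. The nonlinear results of Dudík et al. (2020) need more structure, such as a relaxation or a maximal-in-range algorithm.

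Since smoothing removes the obstacle for exact oracles, we ask the following question: *against a smoothed adversary, does the approximation ratio alone still guarantee $\sqrt T$ regret, and if not, what does it guarantee?*

**Contributions.** The answer to the first part is no.

- For correlation payoffs, the optimal $\alpha$-regret is $\widetilde\Theta((d/\sigma)^{1/4}T^{3/4})$ (Theorems 1 and 2). The exponent $3/4$ is already necessary for i.i.d. contexts with a known distribution.
- The same lower bound holds for loss minimization (Theorem 2). In both problems it applies to improper learners with unlimited computation.
- For arbitrary bounded losses and an unknown base measure, we obtain $\alpha$-regret $\widetilde O(\sigma^{-1}d^{1-\gamma}T^\gamma)$, where $\gamma=(1+\sqrt{13})/6$ (Theorem 3).

**Further related work.** Learning with an unknown base measure is studied by Block et al. (2024) and Blanchard (2025). Recent oracle-efficient algorithms are due to Voitovych et al. (2026) and, for i.i.d. contexts, Buzaglo and Hazan (2026). These works concern ordinary regret. Our correlation oracle is an empirical form of the weak learner used in agnostic boosting, whose online counterpart is defined through $\alpha$-regret (Brukhim et al., 2020).

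**Limits of the results.** For arbitrary losses we do not determine the optimal exponent exactly: it lies between $0.75$ and $0.768$. Also, our oracle may choose among valid answers differently in different rounds, as a warm-started solver can. The linear reductions and the guarantee of Haghtalab et al. (2022) cited above hold in this model, and so do our upper bounds. Our lower bound uses this freedom, so it does not cover reductions that exploit a solver being one fixed map.

## 2 Model and definitions

We consider two problems.

**Loss minimization.** The class $\mathcal H$ consists of functions $\mathcal Z\to[0,1]$. In round $t$, the learner draws $h_t\in\mathcal H$ and the adversary draws $z_t$, independently given the past. The learner observes $z_t$ and loses $h_t(z_t)$.

**Correlation maximization.** The class $\mathcal F=-\mathcal F$ consists of functions $\mathcal X\to[-1,1]$. The protocol is the same, with instances $(x_t,y_t)\in\mathcal X\times\{\pm1\}$ and payoff $y_tf_t(x_t)$.

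**Definition 1 (Smoothness).** The adversary is $\sigma$-smooth with base probability measure $\mu$ if $\mathbb P(z_t\in A\mid\text{past})\le\mu(A)/\sigma$ for all $t$ and $A$. For labeled instances, this is required only of the contexts $x_t$.

The past includes all earlier oracle answers. If the contexts are $\sigma$-smooth, then the pairs $(x_t,y_t)$ are $\sigma/2$-smooth. Prediction with adversarial binary labels is therefore a special case of loss minimization.

**Assumption 1 (Dimension).** The class has pseudo-dimension at most $d\ge1$. To avoid measurability issues, we take it to be countable.

**Assumption 2 (Approximation oracle).** For finitely supported $w$, write $\langle w,h\rangle=\sum_z w(z)h(z)$.

- For losses, $\alpha\ge1$. Given $w\ge0$, the oracle returns some $h\in\mathcal H$ with $\langle w,h\rangle\le\alpha\inf_{h'\in\mathcal H}\langle w,h'\rangle$.
- For correlation, $0<\alpha\le1$. Given a signed $w$ on $\mathcal X$, whose signs act as labels, it returns some $f\in\mathcal F$ with $\langle w,f\rangle\ge\alpha\sup_{f'\in\mathcal F}\langle w,f'\rangle$.

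Each call may return any valid answer. The learner can evaluate returned functions everywhere and has no other access to the class.

**Definition 2 ($\alpha$-regret).** In the two problems, respectively, $R_{T,\alpha}$ denotes
$$\mathbb E\Big[\sum_t h_t(z_t)-\alpha\inf_h\sum_t h(z_t)\Big]\quad\text{and}\quad\mathbb E\Big[\alpha\sup_f\sum_t y_tf(x_t)-\sum_t y_tf_t(x_t)\Big].$$

Throughout, $T\ge100$ is known and $\lambda=\ln(T/\sigma)$. Constants in $O(\cdot)$ are universal.

## 3 The optimal rate for correlation payoffs

### 3.1 Algorithm

In this section the learner can sample from $\mu$. It draws a pool of $N$ contexts, and we write $\langle\cdot,\cdot\rangle_N$ and $\|\cdot\|_N$ for the empirical inner product and norm on the pool.

We would like to run online gradient ascent in this norm, but the observed payoffs are supported outside the pool. We therefore replace each epoch of data by a function of small norm that the class cannot distinguish from it. This step is the regularity construction of Trevisan et al. (2009). It is followed by the approximate projection of Kakade et al. (2009).

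**Algorithm 1.** The inputs are an epoch length $b$ and an accuracy $\varepsilon$. Put $K=\lceil T/b\rceil$ and $\eta=\sqrt{\sigma/K}$, and let $p_1$ be any oracle answer. For each epoch $k=1,\dots,K$:

1. In each round, draw $f_t$ from the mixture $p_k$. At the end of the epoch, define $P_k(f)=b^{-1}\sum_{t\in\text{epoch }k}y_tf(x_t)$.
2. Start with $\phi=0$. Let $f$ be the oracle's answer for the functional $P_k-\langle\phi,\cdot\rangle_N$. If $P_k(f)-\langle\phi,f\rangle_N>2\varepsilon$, add $\varepsilon f$ to $\phi$ and call again. Otherwise set $\phi_k=\phi$.
3. Put $\psi=p_k+\eta\phi_k$ and start with $p=p_k$. Let $f$ be the oracle's answer for $\langle\psi-p,\cdot\rangle_N$. If $\langle\psi-p,f-p\rangle_N>1/K$, add $(f-p)/(4K)$ to $p$ and call again. Otherwise set $p_{k+1}=p$.

The two loops are cut off if they exceed $1/(\sigma\varepsilon^2)$ and $16K$ updates, respectively.

### 3.2 Analysis

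**Theorem 1.** *Let $T\ge d\lambda/\sigma$. Run Algorithm 1 with $b=\lceil\sqrt{d\lambda\sigma T}\rceil$, $\varepsilon=C\sqrt{d\lambda/b}$ for a large universal constant $C$, and $N$ a sufficiently large polynomial in $T$. Then it makes $O(T/\sigma)$ oracle calls, and against every $\sigma$-smooth adversary*
$$R_{T,\alpha}=O\big(\alpha^{-1}(d\lambda/\sigma)^{1/4}T^{3/4}\big).$$

The proof is in Appendix B. The next theorem, proved in Appendix C, shows that this rate is optimal.

**Theorem 2.** *Fix $\alpha\in(0,1)$ for correlation, or $\alpha>1$ for the loss $(1-yf(x))/2$ with $f(x)\in[-1,1]$ and $y\in\{\pm1\}$. There is $c_\alpha>0$ with the following property. Let $\sigma\le1/2$, $d\ge50\ln^2T$ and $T\ge d/\sigma$. For every learner making at most $\exp(d/(50\ln T))$ calls, there are a class of at most $2^d$ predictors, a valid oracle and an oblivious $\sigma$-smooth adversary such that*
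$$R_{T,\alpha}\ge c_\alpha\Big(\frac{d}{\sigma\ln T}\Big)^{1/4}T^{3/4}-5.$$
*This holds even if the learner is randomized, knows $\mu$, and may predict any value in $[-1,1]$ after seeing $x_t$.*

Taking $d=\lceil\ln^3T\rceil$ rules out regret $\mathrm{poly}(d,1/\sigma)\,T^{3/4-\kappa}$ with polynomially many calls, for every $\kappa>0$.

For constant $\sigma$, the construction is as follows. At each context, the comparator is a random walk with about $\varepsilon^{-2}$ steps of size $\varepsilon$. The labels in phase $k$ follow its $k$th step. A small family of decoys lets the oracle conceal that step for about $d/\varepsilon^2$ rounds. The learner therefore falls behind by order $\varepsilon$ per round for about $d/\varepsilon^4$ rounds.

## 4 Arbitrary bounded losses

Step 2 of Algorithm 1 needs signed weights. A loss oracle accepts only nonnegative weights, so we use a different argument.

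**Certifying past rounds.** Suppose the learner's mixture lost $r_t$ on $z_t$, and assign this round a target $\tau_t$ slightly below $r_t$. If an oracle answer $h$ misses the targets on a weighted average, then every $h'\in\mathcal H$ satisfies
$$\alpha\sum_tw_th'(z_t)\ge\sum_tw_th(z_t)>\sum_tw_t\tau_t.\tag{1}$$
This certifies small regret on that weighted set of rounds, which can be discarded. If no such certificate appears, multiplicative weights produces a mixture that improves on every remaining round. This alternative is a form of the separation-or-decomposition principle (Carr and Vempala, 2002; Garber, 2017).

The loss at a fixed point can decrease by $\Delta$ at most $1/\Delta$ times, so smoothness suggests that few rounds remain uncertified. The obstacle is that a mixture can fit small improvements on observed instances without generalizing. We counter this by demanding a larger improvement from rounds that keep receiving small ones.

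Let $p_j$ be the mixture played in epoch $j$. For a round $t$ in an earlier epoch, call $j$ a **$\Delta$-stall** of $t$ if $p_j(z_t)>r_t-\Delta$.

**Algorithm 2.** The inputs are $\delta\in[T^{-1/4},1]$, an integer $L\ge0$ with $2^L\delta\le1$, and positive integers $\Lambda_1,\dots,\Lambda_L$. Put $\Delta_\ell=2^\ell\delta$. Use $K=\lceil T/B\rceil$ epochs of length $B=\lceil8\delta^{-2}\ln T\rceil$, and start with an empty backlog $Q$. For each epoch $j$:

1. For each $t\in Q$, let its level $\ell_t$ be the largest $\ell\in\{1,\dots,L\}$ such that $t$ has had at least $\Lambda_\ell$ many $\Delta_\ell$-stalls so far, or $0$ if there is none. Set $\tau_t=r_t-2\Delta_{\ell_t}$ and $w_t=1$.
2. Until $B$ answers have been accepted, call the oracle with weights $(w_t)_{t\in Q}$ on $(z_t)_{t\in Q}$, obtaining $h$.
   - If $\sum_{t\in Q}w_t(h(z_t)-\tau_t)>0$, reject $h$. With $\theta=\min_{t\in Q}m_t/w_t$, subtract $\theta w_t$ from each mass $m_t$, $t\in Q$. Delete the rounds of mass zero from $Q$.
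   - Otherwise accept $h$, and multiply each $w_t$ by $\exp(\delta(h(z_t)-\tau_t)/4)$.
3. Let $p_j$ be the uniform mixture of the accepted answers. In each round $t$ of the epoch, draw $h_t$ from $p_j$, set $r_t=p_j(z_t)$, and add $t$ to $Q$ with mass $m_t=1$.

### 4.1 Analysis

Let $\beta=(1+\sqrt{13})/2$, the positive root of $\beta^2=\beta+3$. Then $\gamma=(\beta+1)/(\beta+2)=(1+\sqrt{13})/6$.

**Theorem 3.** *Algorithm 2 makes $O(T)$ oracle calls and $O(T^2)$ function evaluations. Let $T\ge d/\sigma$, and let the adversary be $\sigma$-smooth for an unknown base measure.*

*(i) With $\delta=(d/T)^{1/(\beta+2)}$, $L=\lfloor\log_2(1/\delta)/(\beta+2)\rfloor$ and $\Lambda_\ell=\lceil d2^{\beta\ell}\rceil$,*
$$R_{T,\alpha}=O\big(\sigma^{-1}d^{1-\gamma}T^\gamma\ln^2T\big).$$

*(ii) With $\delta=(d/(\sigma T))^{1/5}$ and $L=0$,*
$$R_{T,\alpha}=O\big((d/\sigma)^{1/5}T^{4/5}\ln T\big).$$

The proof is in Appendix D. Neither the algorithm nor the bounds depend on $\alpha$, and tuning (i) does not use $\sigma$. Bound (ii) is nontrivial once $T$ exceeds $d/\sigma$ by logarithmic factors. This threshold is optimal up to such factors, since Theorem 2 gives nearly linear regret at $T=d/\sigma$.

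The proof uses only that each answer satisfies $\langle w,h\rangle\le\langle w,g\rangle$ for all $g$ in a fixed set of nonnegative benchmarks. It therefore also covers payoffs $u\in[0,1]$ with ratio $\alpha<1$, by taking losses $1-u$ and benchmarks $1-\alpha u$.

### 4.2 Examples

**Clustering.** For points and $k$ centers in a ball of diameter one in $\mathbb R^D$, consider the loss $\min_i\|z-c_i\|^2$. The event that it exceeds $\tau$ is an intersection of $k$ halfspaces in the coordinates $(z,\|z\|^2-\tau)$, so $d=O(kD\ln(k+1))$. Theorem 3 turns any approximation algorithm for weighted $k$-means into a smoothed online learner with the same ratio and exactly $k$ centers.

**Reserve prices.** Consider a second-price auction with $n$ bidders, values in $[0,1]$ and individual reserves. Whether the revenue exceeds $\tau$ is determined by comparing each reserve with its bidder's value and with $\tau$, so $d=O(n\ln(n+1))$. Any worst-case ratio for the weighted offline problem therefore carries over to smoothed bidders.

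## 5 Conclusion

Approximation and nonlinearity are each compatible with $\sqrt T$ regret. Together, they force $T^{3/4}$ when only the oracle's ratio is guaranteed. This rate is optimal for correlation payoffs, and its exponent is within $0.018$ of optimal for arbitrary bounded losses. It remains open to close that gap, and to determine the rate when the oracle is promised to be a fixed map.

## A A finite cover

Both upper bounds use the following form of the covering and coupling argument of Haghtalab et al. (2021).

**Lemma 1.** *There are a finite set $\mathcal H_0\subset\mathcal H$ with $\ln|\mathcal H_0|=O(d\lambda)$ and a map $h\mapsto\bar h\in\mathcal H_0$ with $\|h-\bar h\|_{L^1(\mu)}\le\sigma/(8T^4)$, such that*
$$\Gamma:=\sup_h\#\{t:|h(z_t)-\bar h(z_t)|>1/(8T)\}$$
*is $O(d\lambda)$ with probability at least $1-2/T$. In particular, $\mathbb E\Gamma=O(d\lambda)$.*

*Proof.* A $[0,1]$-valued class of pseudo-dimension $d$ has $L^1(\mu)$ packing number at most $e(d+1)(2e/\rho)^d$ at scale $\rho$ (Haussler, 1995). A maximal packing gives $\mathcal H_0$. By Markov's inequality, $D_h=\{|h-\bar h|>1/(8T)\}$ has measure at most $\sigma/T^3$.

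Generate each $z_t$ by rejection sampling from $\lceil2\ln T/\sigma\rceil$ fresh draws from $\mu$. Accept a draw with probability $\sigma$ times the conditional density, and sample directly if all draws are rejected. With probability at least $1-1/T$, every $z_t$ is one of its own draws. Let $M$ be the total number of these i.i.d. draws, so that $M\mu(D_h)\le1/2$.

Suppose some $D_h$ contains at least $u$ of the draws. With probability at least $1/2$, it contains none of $M$ further draws. By Sauer's lemma, the sets $D_h$ have at most $|\mathcal H_0|(2M+1)^{2d}$ traces on the $2M$ points. Randomly swapping paired points between the two samples bounds the probability of the original event by $2|\mathcal H_0|(2M+1)^{2d}2^{-u}$. This is at most $1/T$ for some $u=O(d\lambda)$. ∎

## B Proof of Theorem 1

**Step 1: concentration.** We claim that, with probability $1-O(1/T)$,
$$P_k(q)\le\|q\|_N/\sqrt\sigma+\varepsilon\quad\text{for all }k\text{ and all }q\in\operatorname{conv}\mathcal F.\tag{2}$$

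Apply Lemma 1 to $(1+\mathcal F)/2$, and apply Azuma's inequality to each epoch and each member of the cover. Uniformly over $k$ and $f\in\mathcal F$, the difference between $P_k(f)$ and $b^{-1}\sum_{t\in\text{epoch }k}\mathbb E[y_tf(x_t)\mid\text{past}]$ is $O(\sqrt{d\lambda/b}+d\lambda/b)$. This is at most $\varepsilon/2$, because $b\ge d\lambda$. The bound extends to the convex hull by linearity. By smoothness,
$$\mathbb E[y_tq(x_t)\mid\text{past}]\le\|q\|_{L^2(\mu)}/\sqrt\sigma.$$

Haussler's bound also covers the products $ff'$ at scale $\rho$ by $(O(1)/\rho)^{2d}$ functions, under any measure. For polynomial $N$, standard uniform convergence therefore gives $|\mathbb E_\mu ff'-\langle f,f'\rangle_N|\le\sigma\varepsilon^2/4$ for all $f,f'$, with probability $1-1/T$. By bilinearity, $\|q\|_{L^2(\mu)}\le\|q\|_N+\sqrt\sigma\varepsilon/2$. This proves (2). Its failure contributes $O(1)$ regret, so we assume it below.

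**Step 2: the first loop.** An update increases $\|\phi\|_N^2$ by at most $2\varepsilon(P_k(f)-2\varepsilon)+\varepsilon^2$. After $n\ge1$ updates, $\phi/(n\varepsilon)\in\operatorname{conv}\mathcal F$, so (2) gives
$$\|\phi\|_N^2\le2P_k(\phi)-3n\varepsilon^2\le2\|\phi\|_N/\sqrt\sigma-n\varepsilon^2.$$
Hence $n\le1/(\sigma\varepsilon^2)$ and $\|\phi_k\|_N\le2/\sqrt\sigma$. The stopping condition, the oracle guarantee and symmetry imply
$$|P_k(q)-\langle\phi_k,q\rangle_N|\le2\varepsilon/\alpha\quad\text{for all }q\in\operatorname{conv}\mathcal F.\tag{3}$$

**Step 3: the second loop.** The quantity $\|\psi-p\|_N^2$ is initially at most $4/K$, and each update decreases it by at least $1/(4K^2)$. There are thus at most $16K$ updates.

Let $g=\alpha f^*$ for any $f^*\in\mathcal F$. At termination, the oracle guarantee gives $\langle\psi-p,g-p\rangle_N\le1/K$. Consequently
$$\|p_{k+1}-g\|_N^2\le\|\psi-g\|_N^2+\frac2K\le\|p_k-g\|_N^2-2\eta\langle\phi_k,g-p_k\rangle_N+\frac6K.$$
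Summing gives $\sum_k\langle\phi_k,g-p_k\rangle_N\le5/\eta$. Together with (3), this yields
$$R_{T,\alpha}\le b\big(5\sqrt{K/\sigma}+4K\varepsilon/\alpha\big)+O(1),$$
which is the stated bound. The number of calls is $O(K^2+K/(\sigma\varepsilon^2))=O(T/\sigma)$. ∎

## C Proof of Theorem 2

Set
$$s=\Big\lfloor\frac d{9\log_2T}\Big\rfloor,\qquad R=\Big\lfloor\frac1{2\sigma}\Big\rfloor,\qquad \varepsilon=\Big\lceil\Big(\frac{2T}{Rs}\Big)^{1/4}\Big\rceil^{-1},$$
and put $b=s/\varepsilon^2$ and $K=\lceil T/b\rceil$. The hypotheses give $s\ge d/(14\ln T)$, so the learner makes at most $e^s/T^2$ calls. They also give $Rs\le T$ and $R\ge1/(4\sigma)$, whence
$$\varepsilon T\ge\tfrac12\big(s/(8\sigma)\big)^{1/4}T^{3/4}.\tag{4}$$
Let $U$ be an ordered set consisting of $R$ regions of $T^2$ points each.

**Step 1: decoys.** For $v\in\mathbb R^U$, write $v=v^{\rm top}+v'$, where $v^{\rm top}$ keeps the $s$ entries of largest magnitude. This is the usual decomposition for Rademacher sums (Montgomery-Smith, 1990).

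**Lemma 2.** *There is a symmetric set $\Xi\subset[-1,1]^U$ of size at most $T^{7s}$ such that, for all $v$,*
$$\Phi(v):=\max_{\xi\in\Xi}\langle v,\xi\rangle\ge\max\{\|v^{\rm top}\|_1,\ \tfrac12\sqrt s\|v'\|_2\}.$$

*Proof.* Index $|U|$ columns of a Hadamard matrix of order at most $2|U|$ by $U$. Let $\Xi$ contain two kinds of vectors:

- all vectors in $\{-1,0,1\}^U$ with at most $s$ nonzero entries;
- all vectors obtained by dividing $U$ into $s$ intervals and using a row of the matrix, or its negative, on each interval.

Since $|U|\le T^3$, there are at most $(2T^3+1)^s+(4T^3(T^3+1))^s\le T^{7s}$ such vectors.

The first kind gives $\Phi(v)\ge\|v^{\rm top}\|_1\ge s\|v'\|_\infty$. This proves the lemma if $\|v'\|_2^2\le4s\|v'\|_\infty^2$.

Otherwise, scan $U$ and close an interval whenever its squared $v'$-mass reaches $\|v'\|_2^2/(2s)$. Each closed interval has squared mass below $3\|v'\|_2^2/(4s)$, so at least $s$ intervals are closed. Extend the $s$th to the end of $U$. By Parseval's identity, on each interval $I$ some signed row has inner product at least $\|v_I\|_2\ge\|v'_I\|_2$ with $v_I$. Thus $\Phi(v)\ge\sqrt{s/2}\,\|v'\|_2$. ∎

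**Step 2: the hidden walk.** Divide time into $K$ phases of length $b$, the last possibly shorter, and assign the phases to the regions cyclically. Let $\chi_k$ consist of independent uniform signs on the region of phase $k$, and zeros elsewhere. Define $S_0=0$ and
$$S_k(u)=S_{k-1}(u)+\varepsilon\chi_k(u)\mathbf 1\{|S_{k-1}(u)|<1\}.$$
These are independent martingales, one for each $u$. They stay in $[-1,1]$ because $1/\varepsilon$ is an integer.

In each round of phase $k$, draw $u_t$ independently and uniformly from that phase's region. At most $T/(bR)$ earlier phases used the region, so
$$\mathbb P(|S_{k-1}(u_t)|=1)\le\mathbb E S_{k-1}(u_t)^2\le\frac{T\varepsilon^2}{bR}\le\frac12.$$
The other increments are uncorrelated with $\chi_k(u_t)$, and therefore
$$\mathbb E[\chi_k(u_t)S_K(u_t)]\ge\varepsilon/2.\tag{5}$$

Let $\mathcal I_k$ be the $\sigma$-field generated by the learner's coins, all the $u_t$, the vectors $\chi_1,\dots,\chi_{k-1}$, and the values of $\chi_k$ at the points drawn in phase $k$.

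**Lemma 3.** *If $v$ is $\mathcal I_k$-measurable, then with conditional probability at least $1-2Ke^{-s}$,*
$$|\langle v,S_j-S_{k-1}\rangle|\le7\Phi(v)\quad\text{for all }j\ge k.\tag{6}$$

*Proof.* Fix $j$ and condition on $\mathcal I_k$. The coordinates of $S_j-S_{k-1}$ are independent. Each has magnitude at most $2$ and ranges over an interval of length $2$. Their means vanish except on at most $b$ sampled points, where they have magnitude at most $\varepsilon$. By Cauchy–Schwarz and Hoeffding's inequality, except with probability $2e^{-s}$,
$$|\langle v,S_j-S_{k-1}\rangle|\le2\|v^{\rm top}\|_1+(\varepsilon\sqrt b+\sqrt{2s})\|v'\|_2\le(4+2\sqrt2)\Phi(v).$$
A union bound over $j$ finishes the proof. ∎

**Step 3: correlation.** Take $\mathcal X=U$ with the uniform measure, and use $(x_t,y_t)=(u_t,\chi_k(u_t))$ in phase $k$. This adversary is $\sigma$-smooth, and its contexts are i.i.d. when $\sigma=1/2$.

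With $A=7/(1-\alpha)$ and $c=\alpha/(1+A)$, let
$$\mathcal F=\{\pm cS_K/\alpha\}\cup\{\pm c(S_j+A\xi):0\le j\le K,\ \xi\in\Xi\}.$$
These functions take values in $[-1,1]$, and $|\mathcal F|\le T^{9s}\le2^d$. We call the functions in the second set *decoys*, with index $j$.

In phase $k$, the *preferred answer* to a query is the best decoy of index less than $k$, with ties broken in a fixed order. The oracle returns it whenever it is valid, and otherwise returns an exact optimum.

For a query $v$, the preferred answer has value $c(M+A\Phi(v))$, where $M=\max_{j<k}|\langle v,S_j\rangle|$. Under (6),
$$\alpha\max_{f\in\mathcal F}\langle v,f\rangle\le c\max\{M+7\Phi(v),\ \alpha(M+(7+A)\Phi(v))\}\le c(M+A\Phi(v)).$$
So the preferred answer is valid whenever (6) holds.

Consider the ideal game, in which the preferred answer is always returned. Every query made in phase $k$ of this game is $\mathcal I_k$-measurable, as is the event that a given call occurs in that phase. By Lemma 3 and a union bound over calls, the real and ideal games differ with probability at most $2K/T^2\le2/T$. The learner's expected total payoffs in the two games therefore differ by at most $4$.

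In the ideal game, if $u_t$ is new in its phase, then $y_t$ is a uniform sign independent of the learner's view. A repetition has probability at most $1/T$ in each round. The learner's expected total payoff is thus at most $1$ in the ideal game, and at most $5$ in the real game. Comparing with $cS_K/\alpha$ and using (5), we obtain $R_{T,\alpha}\ge c\varepsilon T/2-5$ on average over the signs.

**Step 4: losses.** Take $\mathcal X=U\times\{\pm1\}$ with the uniform measure. Draw another independent uniform sign vector $\chi_0\in\{\pm1\}^U$ and add it to each $\mathcal I_k$. This does not affect Lemma 3. In phase $k$, use
$$x_t=(u_t,\chi_0(u_t)\chi_k(u_t)),\qquad y_t=\chi_0(u_t).$$
For fixed signs, the context has density at most $2R\le1/\sigma$.

With $c=(\alpha-1)/(8(\alpha+1))$, let the class consist of the decoys and one comparator:
$$f_{j,\xi}(u,a)=ca\big(S_j(u)+7\xi(u)\big),\qquad f^*(u,a)=\Big(1-\frac1\alpha\Big)\chi_0(u)+\frac c\alpha aS_K(u).$$
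Again there are at most $2^d$ functions, all with values in $[-1,1]$. Every decoy loss lies in $[(1-8c)/2,(1+8c)/2]$, so any decoy is within a factor $\alpha$ of any other. Moreover,
$$\alpha\,\frac{1-yf^*(u,a)}2\ge\frac{1-cyaS_K(u)}2,\tag{7}$$
with equality when $y=\chi_0(u)$.

Define the oracle by the same rule as in Step 3. For a query $w\ge0$, put $v(u)=\sum_{a,y}ya\,w((u,a),y)$. Under (6), the preferred answer has weighted loss at most
$$\tfrac12\big(\|w\|_1-c\langle v,S_{k-1}\rangle-7c\Phi(v)\big)\le\tfrac12\big(\|w\|_1-c\langle v,S_K\rangle\big).$$
By (7), this is at most $\alpha$ times the weighted loss of $f^*$, so the answer is valid.

The ideal answers do not otherwise depend on $\chi_0$ than through the queries. If $u_t$ has not appeared before, then $y_t$ is therefore uniform given the learner's view, including $x_t$. As in Step 3, the learner's expected loss is at least $T/2-5$. By (5) and the equality case of (7), $\alpha$ times the expected loss of $f^*$ is at most $T/2-c\varepsilon T/4$.

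In both problems, we fix signs for which the regret is at least its average, and apply (4). ∎

## D Proof of Theorem 3

Each rejected answer deletes a round, and exactly $KB$ answers are accepted. Since $B=O(T)$, there are $O(T)$ calls. Each call and each round requires $O(T)$ evaluations.

**Step 1: surviving rounds are improved.** Put $\eta=\delta/4$. For an accepted answer, the numbers $h(z_t)-\tau_t$ lie in $[-1,3]$ and have nonpositive weighted mean. By Hoeffding's lemma, the total weight grows by a factor of at most $e^{2\eta^2}$. Deletions only reduce it. Every round $t$ that survives the construction of $p_j$ therefore satisfies
$$\eta B(p_j(z_t)-\tau_t)\le\ln T+2B\eta^2.$$
It follows that $p_j(z_t)\le\tau_t+\delta\le r_t-\Delta_{\ell_t}$.

Once a round has had $\Lambda_\ell$ many $\Delta_\ell$-stalls, its level is at least $\ell$. Hence:

> **(S)** Among the epochs whose constructions it survives, a round has no $\Delta_0$-stall, and has at most $\Lambda_\ell$ many $\Delta_\ell$-stalls for each $1\le\ell\le L$.

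**Step 2: adding the certificates.** From now on, $Q$ and $m_t$ denote final values. We write $\ell_t$ for the last level assigned to $t$, or zero if none was assigned.

Multiply each certificate (1) by its $\theta$ and sum. Levels never decrease, so every $h'\in\mathcal H$ satisfies
$$\alpha\sum_th'(z_t)\ge\alpha\sum_t(1-m_t)h'(z_t)\ge\sum_t(1-m_t)(r_t-2\Delta_{\ell_t}).$$
Let $N_\ell=\#\{t:\ell_t=\ell\}$. Since $\mathbb Eh_t(z_t)=\mathbb Er_t$,
$$R_{T,\alpha}\le2\delta T+2\sum_{\ell=1}^L\Delta_\ell\,\mathbb EN_\ell+\mathbb E|Q|.\tag{8}$$

**Step 3: counting rounds with few stalls.** The next lemma uses only that each mixture $p_k$ is chosen before its epoch. We write $k(t)$ for the epoch of round $t$.

**Lemma 4.** *Let $\delta\le\Delta'\le\Delta\le1$, let $\Lambda',\Lambda$ be positive integers, and put*
$$E=1+\frac{Td\lambda}{\Lambda'}\Big(\frac\delta{\Delta'}\Big)^2.$$

*(a) The expected number of rounds with at most $\Lambda'$ many $\Delta'$-stalls in total is*
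$$O\Big(\frac{B\Lambda'}{\sigma\Delta'}+E\Big).$$

*(b) Count a round $t$ if some interval of epochs $(k(t),j]$ contains at least $\Lambda$ of its $\Delta$-stalls and at most $\Lambda'$ of its $\Delta'$-stalls. The expected count is*
$$O\Big(\frac{T\Lambda'\Delta}{\sigma\Lambda\Delta'}+E\Big).$$

*Proof.* In (b) we may assume $\Lambda\ge2\Lambda'$, since otherwise the bound is trivial. We will describe a constant fraction of the counted rounds using few hypotheses, and then apply concentration uniformly over descriptions. All sampling in this proof takes place after the game.

*Sampling epochs.* Include each epoch independently in a set $J$ with probability $1/(2\Lambda')$. In (b), also include it independently in a set $W$ with probability $1/\Lambda$. In (a), let $W=\emptyset$. In both cases $\mathbb E|J\cup W|\le K/\Lambda'$.

In (a), call a counted round *selected* if $J$ contains none of its $\Delta'$-stalls. This has probability at least $1/2$.

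In (b), fix a qualifying interval for each counted round. Call the round *selected* if $J$ contains none of its $\Delta'$-stalls in that interval, and $W$ contains a $\Delta$-stall in that interval which is not a $\Delta'$-stall. There are at least $\Lambda/2$ epochs of the latter kind. Selection thus has probability at least $\frac12(1-e^{-1/2})\ge1/6$.

*Sampling hypotheses.* We sparsify the mixtures as in Schapire et al. (1998). For each epoch $j$, independently draw $n=\lceil64\ln T/\Delta'^2\rceil$ hypotheses from $p_j$. Let $q_j$ be the average of their representatives from Lemma 1.

Call $t$ *inaccurate* if $|q_j(z_t)-p_j(z_t)|>\Delta'/4$ for some $j\in J\cup W$. Before passing to representatives, an error above $\Delta'/8$ has probability at most $2/T^2$ for each pair $(t,j)$. Passing to a representative changes a hypothesis by more than $1/(8T)\le\Delta'/8$ on at most $\Gamma$ rounds. Since $J$ and $W$ are independent of the game, the expected number of inaccurate rounds is at most
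$$2+(nK/\Lambda')\,\mathbb E\Gamma=O(E).\tag{9}$$
Here we used $K\ln T=O(T\delta^2)$.

Let $\omega=(J,W,(q_j)_{j\in J\cup W})$. Say that epoch $k$ is *open at $z$ until $j$* if
$$q_i(z)\le p_k(z)-\Delta'/2\quad\text{for all }i\in J\text{ with }k<i<j.$$
Define sets $A_k^\omega\subset\mathcal Z$ as follows.

- In (a), $z\in A_k^\omega$ if $k$ is open at $z$ until $K+1$.
- In (b), $z\in A_k^\omega$ if there is $j\in W$ with $j>k$ such that $k$ is open at $z$ until $j$ and $|q_j(z)-p_k(z)|\le2\Delta$.

Every selected round that is not inaccurate satisfies $z_t\in A_{k(t)}^\omega$.

*The measure of these sets.* Condition on the game, and let $\bar p_i$ be the mixture $p_i$ with hypotheses replaced by representatives. By Lemma 1 and Markov's inequality, $|\bar p_i(z)-p_i(z)|\le\Delta'/8$ for all $i$, outside a set of $\mu$-measure at most $1/T^2$. Fix $z$ outside this set.

Call $i$ a *blocker* if $i\in J$ and $|q_i(z)-p_i(z)|\le\Delta'/4$. These events are independent over $i$. By Hoeffding's inequality, each has probability at least $1/(4\Lambda')$.

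Fix $j$, and group the epochs $k<j$ by the value of $p_k(z)$, using half-open bins of width $\Delta'/4$. If $k<i$ lie in the same bin and $i$ is a blocker, then $q_i(z)>p_k(z)-\Delta'/2$. In that case $k$ is not open until $j$. Scanning a bin backwards to its first blocker shows that it contains at most $4\Lambda'$ open epochs in expectation.

In (a), there are $O(1/\Delta')$ bins. In (b), each $j\in W$ involves only the $O(\Delta/\Delta')$ bins near $q_j(z)$, and $(W,q_j)$ is independent of the blockers before $j$. Integrating over $z$ gives
$$\mathbb E\sum_k\mu(A_k^\omega)\le\frac1T+\begin{cases}O(\Lambda'/\Delta')&\text{in (a)},\\O(K\Lambda'\Delta/(\Lambda\Delta'))&\text{in (b)}.\end{cases}\tag{10}$$

*Passing from measure to counts.* For a fixed description $\omega$, the set $A_k^\omega$ depends on the game only through $p_k$. It is therefore determined before epoch $k$. Define
$$Y_\omega=\sum_t\Big(\mathbf 1\{z_t\in A_{k(t)}^\omega\}-\frac2\sigma\mu(A_{k(t)}^\omega)\Big).$$
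Smoothness and the inequality $1+(e-1)x\le e^{2x}$ for $x\ge0$ give $\mathbb Ee^{Y_\omega}\le1$.

There are at most $(3K|\mathcal H_0|^n)^a$ descriptions with $|J\cup W|=a$. With $\kappa=\ln(6K|\mathcal H_0|^n)=O(nd\lambda)$, we obtain
$$\mathbb E\sum_\omega e^{Y_\omega-\kappa|J\cup W|}\le2.$$
By Jensen's inequality, our random description satisfies $\mathbb EY_\omega\le\ln2+\kappa K/\Lambda'=O(E)$, whatever its dependence on the game.

Combining this with the selection probability and (9), we get
$$\frac16\,\mathbb E[\text{count}]\le\frac{2B}\sigma\,\mathbb E\sum_k\mu(A_k^\omega)+O(E).$$
Finally, apply (10) and $BK=O(T)$. The exceptional set above has measure at most $\sigma/T^2$ by the accuracy in Lemma 1, so its contribution to the right side is $O(1)$. ∎

**Step 4: choosing the parameters.** By (S), Lemma 4 can be applied at the scale $\Delta'=\Delta_0$ with any positive integer $\Lambda'$. Note also that $\lambda\le2\ln T$, because $T\ge1/\sigma$.

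For (i), put $\Lambda_0=\lceil d\rceil$. Fix $\ell\ge1$ and let $i=\lfloor\ell/(\beta+2)\rfloor$. A round assigned level $\ell$ has survived all earlier constructions since its arrival. By (S), it is counted in Lemma 4(b) with $(\Delta',\Lambda')=(\Delta_i,\Lambda_i)$ and $(\Delta,\Lambda)=(\Delta_\ell,\Lambda_\ell)$. Thus
$$\mathbb EN_\ell=O\Big(1+\frac T\sigma2^{-(\beta-1)(\ell-i)}+T\lambda2^{-(\beta+2)i}\Big)=O\Big(1+\frac{T\lambda}{\sigma}2^{-\ell}\Big).$$
The last step uses $\ell-i\ge\ell(\beta+1)/(\beta+2)$ and $\beta^2-1=\beta+2$. The sum in (8) is therefore $O(\delta T\ln^2T/\sigma)$.

By (S), every round in $Q$ is counted in Lemma 4(a) with $(\Delta',\Lambda')=(\Delta_L,\Lambda_L)$. Since $(\beta-1)/(\beta+2)=\beta-2$,
$$\mathbb E|Q|=O\Big(\frac{d\ln T}{\sigma\delta^3}2^{(\beta-1)L}+T\lambda2^{-(\beta+2)L}\Big)=O\Big(\frac{d\ln T}{\sigma\delta^{\beta+1}}+\delta T\lambda\Big).$$
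Our choice of $\delta$ gives $d\delta^{-\beta-1}=\delta T=d^{1-\gamma}T^\gamma$. Substituting into (8) proves (i).

For (ii), apply Lemma 4(a) with $\Delta'=\delta$ and $\Lambda'=\lceil d/\delta\rceil$. This gives
$$\mathbb E|Q|=O\Big(\frac{d\ln T}{\sigma\delta^4}+\delta T\lambda\Big)=O(\delta T\ln T).$$
The sum in (8) is empty, and (ii) follows. ∎
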